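# Kernel Herding Integrates Smooth Functions at the Rate 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel herding was proposed as a way to generate equally weighted points with integration error $O(1/n)$. The hypothesis behind this rate fails in infinite-dimensional feature spaces, where the general guarantee has remained the Monte Carlo rate. This paper recovers the fast rate for the unmodified algorithm and sufficiently regular integrands. For every bounded kernel and every target, integrands that satisfy a source condition have error $O(\log n/n)$, and the logarithm is necessary in this generality. For Sobolev kernels on a closed manifold of any dimension $d$ and positive Hölder densities, the error is $O(1/n)$ at every $n$. For Matérn kernels of smoothness below one, including the Laplace kernel, a single herding sequence attains the best possible rate $n^{-\min(\alpha/d,1)}$ on every Hölder class $C^\alpha$. This last rate holds on average over $n$, with a logarithmic loss at $\alpha=d$.

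**keywords:** Kernel Herding, Quadrature, Subgradient Method, Source Condition, Maximum Principle

## 1 Introduction

Many learning methods replace a distribution by a small set of representative points. Independent samples give integration errors of order $n^{-1/2}$, and there are three common ways to do better. One can optimise the weights of the points, as in Bayesian quadrature [18]. One can draw a large sample and thin it [11]. Or one can keep the weights equal and choose each new point to correct the error of the previous ones.

Kernel herding [9, 25] is the standard method of the third kind. It was introduced with an $O(1/n)$ bound, for which its points were named super-samples. That bound assumes that the mean of the features lies in the relative interior of their convex hull. Bach, Lacoste-Julien and Obozinski [1] showed that this never holds for a continuous kernel with an infinite-dimensional feature space on a compact domain. They also observed fast convergence that their theory could not explain.

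This leaves open whether herding produces super-samples in infinite dimensions, and for which integrands. Some restriction on the integrands is unavoidable. On the unit ball of the Sobolev space $H^s$, no $n$ points have error $o(n^{-s/d})$ [2].

### 1.1 Related work

In finite dimensions, the $1/n$ rate follows from the boundedness of the herding weights [12, 25]. In infinite dimensions, the Frank–Wolfe analysis gives $O(n^{-1/2})$ [1, 22], and Grünewälder [13] gives an instance in which the fast rate fails in the feature space norm. Faster rates are known for other algorithms, such as kernel thinning [11] and greedy quadrature with optimised weights [27].

The fast rates we know of for herding itself concern uniform targets in one dimension. There, herding can reproduce van der Corput-type sequences [21, 26], and Denktaş [10] recently obtained logarithmic energy growth for the Bernoulli kernel on the circle. Brown and Steinerberger [4] obtain the Wasserstein rate $n^{-1/d}$ for the singular Green kernel and the uniform measure when $d\ge3$. On the circle, they also show that the potential of a greedy sequence is bounded in $L^1$ for infinitely many $n$. That lemma and the Frank–Wolfe gap bound for the best iterate [19] are the closest precursors of our estimates.

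Welling [25] interpreted herding as a subgradient method with constant step size. Its continuous-time counterpart is an inverse scale space flow [5]. Error bounds for such flows combine a source condition, a quadratic comparison inequality and monotonicity in time; see [6], and [15] for flows over measures. Monotonicity is lost in discrete time. The last-iterate argument of Shamir and Zhang [23] replaces it at the price of a logarithm, which is necessary for general convex functions [14].

### 1.2 Our contribution

We bound the integration error of herding in three settings.

1. **General kernels.** Under a source condition, the error is $O(\log n/n)$ with an absolute constant. This remains true in expectation if each step only compares two random candidates.
2. **Sobolev kernels.** The error on smooth integrands is $O(1/n)$ for every $n$, in every dimension and for non-uniform targets. In particular, these points have maximum mean discrepancy (MMD) $O(1/n)$ with respect to every Gaussian kernel.
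3. **Rough integrands.** For Matérn kernels with $\nu<1$, the error on $C^\alpha$ is of order $n^{-\min(\alpha/d,1)}$ on average over $n$, for every $\alpha\neq d$. No sequence does better, and the algorithm does not know $\alpha$.

The first result is a short consequence of the known last-iterate argument. The other two are the main results. They use the fact that a maximiser of the herding objective beats every local average of that objective.

Section 2 contains the common tools. Sections 3 to 5 treat the three settings in order.

### 1.3 Background information

#### 1.3.1 Kernel herding

Let $k$ be a measurable positive semidefinite kernel on $\mathcal X$ with $k(x,x)\le\kappa^2$ and separable reproducing kernel Hilbert space $\mathcal H$. For a finite signed measure $\sigma$, put $K\sigma=\int k(\cdot,y)\,d\sigma(y)$. Given a probability measure $P$, herding is the recursion
$$
x_{n+1}\in\operatorname*{arg\,max}_{x\in\mathcal X}r_n(x),\qquad r_{n+1}=r_n+KP-k(\cdot,x_{n+1}).\tag{1.1}
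$$
We assume that the maxima are attained. Ties may be broken arbitrarily. We allow both usual initialisations, namely $r_0=K\sigma_0$ with $\sigma_0\in\{0,P\}$. With $P_n=\frac1n\sum_{j\le n}\delta_{x_j}$, we have
$$
r_n=K\sigma_n,\qquad \sigma_n=\sigma_0+n(P-P_n).
$$
In *herding with random search*, the maximum in (1.1) is taken over $J\ge2$ fresh independent samples from $P$.

#### 1.3.2 Kernels on manifolds

Let $\mathcal X$ be a smooth, compact, connected Riemannian manifold of dimension $d$ without boundary, such as a torus or a sphere. Let $dx$ be its normalised volume, and let $L=-\ell^2\Delta$ for a length scale $\ell>0$. Denote the eigenvalues of $L$ by $0=\lambda_0<\lambda_1\le\dots$ and its orthonormal eigenfunctions by $e_i$.

For $\nu>0$ and $s=\nu+d/2$, we call
$$
k(x,y)=\sum_{i\ge0}\omega_ie_i(x)e_i(y),\qquad \omega_i\asymp(1+\lambda_i)^{-s},
$$
a *Sobolev kernel* of order $s$. The value of $\omega_0$ does not affect the selected points, so we set $\omega_0=1$. The Bernoulli kernels in [1] are examples.

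The choice $\omega_i=(1+\lambda_i)^{-s}$ is the *Matérn kernel* [3]. On the torus with $\nu=1/2$, it is a multiple of the periodised Laplace kernel $e^{-|x-y|/\ell}$.

We use three classical facts, together with the Sobolev embeddings.

**Proposition 1.1** (Heat semigroup; [20]). *The operators $e^{-tL}$ are symmetric, preserve positivity and fix constants. If $h$ is $\beta$-Hölder with constant $[h]_\beta$ and $0<\beta\le1$, then $\|e^{-tL}h-h\|_\infty\le C[h]_\beta t^{\beta/2}$.*

**Proposition 1.2** (Local Weyl bound; [16]). *For $j\in\{0,1\}$, all $x$ and all $\lambda\geq0$,*
$$
\sum_{\lambda_i\le\lambda}|\nabla^je_i(x)|^2\le C(1+\lambda)^{d/2+j}.
$$

**Proposition 1.3** (Littlewood–Paley decomposition; [24], applied in charts). *Every $f\in C^\alpha$ is a sum $\sum_{i\ge0}f_i$ of smooth functions with $\|\nabla^jf_i\|_\infty\le C_j2^{i(j-\alpha)}\|f\|_{C^\alpha}$ for all $j\ge0$.*

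### 1.4 Notation and definitions

We write $\sigma f=\int f\,d\sigma$. Norms and inner products without a subscript are those of $\mathcal H$, and $\|\cdot\|_q$ is the norm of $L^q(dx)$. For integer $\alpha$, the space $C^\alpha$ means $C^{\alpha-1,1}$. The worst-case error of a probability measure $\mu$ is
$$
\mathcal E_\alpha(\mu)=\sup\{|Pf-\mu f|:\|f\|_{C^\alpha}\le1\}.
$$
Thus $\mathcal E_1$ is equivalent to the Wasserstein-1 distance to $P$. Constants $C$ may depend on $\mathcal X$, $k$, $P$ and $\alpha$. They never depend on the number of steps or on how ties are broken.

## 2 Herding as a subgradient method

This section introduces the convex function that herding descends and relates it to the integration error. It then derives an energy identity for Sobolev kernels.

### 2.1 Comparison inequality

Define
$$
G(h)=\sup h-Ph,\qquad G_n=G(r_n)\geq 0,\qquad g_n=k(\cdot,x_{n+1})-KP.
$$
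Then $r_{n+1}=r_n-g_n$ and $\|g_n\|\le2\kappa$. Since $\langle g_n,z\rangle=z(x_{n+1})-Pz$, we have
$$
\langle g_n,r_n\rangle=G_n,\qquad \langle g_n,z\rangle\le G(z)\quad\text{for all }z\in\mathcal H.\tag{2.1}
$$
The energy dissipated in step $n$ is
$$
D_n=\tfrac12\|r_n\|^2-\tfrac12\|r_{n+1}\|^2=G_n-\tfrac12\|g_n\|^2.\tag{2.2}
$$

**Lemma 2.1.** *For $0\le j<n$ and $z\in\mathcal H$,*
$$
\frac1{n-j}\sum_{i=j}^{n-1}D_i\le G(z)+\frac{\|r_j-z\|^2}{2(n-j)}.\tag{2.3}
$$
*In particular,*
$$
\frac1N\sum_{n<N}G_n\le3\kappa^2.\tag{2.4}
$$

*Proof.* Expanding the square and using (2.1) gives
$$
\tfrac12\|r_{i+1}-z\|^2\le\tfrac12\|r_i-z\|^2-D_i+G(z).
$$
Summing over $i$ gives (2.3). For (2.4), take $j=0$ and $z=0$, and use $G_n\le D_n+2\kappa^2$ and $\|r_0\|\le\kappa$. ∎

The next lemma is the argument of [23].

**Lemma 2.2.** *For $1\le m\le n+1$,*
$$
G_n\le\frac1m\sum_{i=n-m+1}^nG_i+2\kappa^2\sum_{l=1}^{m-1}\frac1l .
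$$

*Proof.* Let $A_m$ be the average on the right. Apply Lemma 2.1 to these $m$ indices with $z=r_{n-m+1}$. This gives $A_m\le G_{n-m+1}+2\kappa^2$. Hence, for $m\geq 2$,
$$
(m-1)A_{m-1}=mA_m-G_{n-m+1}\le(m-1)A_m+2\kappa^2.
$$
Iterate down to $A_1=G_n$. ∎

### 2.2 Source condition

We say that $f$ satisfies the *source condition through* $\phi\in L^\infty(P)$ if
$$
f=\text{constant}+\int k(\cdot,y)\phi(y)\,dP(y),\qquad P\phi=0.
$$

**Proposition 2.3.** *If $f$ satisfies the source condition through $\phi$, then*
$$
n|Pf-P_nf|\le\|\phi\|_{L^\infty(P)}\big(\|r_n-Pr_n\|_{L^1(P)}+\kappa^2\big)\le\|\phi\|_{L^\infty(P)}(2G_n+\kappa^2).
$$

*Proof.* By Fubini's theorem, $n(Pf-P_nf)=\int\phi\,(r_n-r_0)\,dP$. Since $P\phi=0$, we may subtract $Pr_n$ from $r_n$. Together with $|r_0|\le\kappa^2$, this gives the first inequality. The second follows from $P|r_n-Pr_n|=2P(r_n-Pr_n)_+\le2G_n$. ∎

### 2.3 Maximum principle

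In this subsection, $k$ is a Sobolev kernel and $P$ has a continuous density $p\ge p_{\min}>0$. Put $\gamma=\nu$ if $\nu<1$, and $\gamma=1/2$ otherwise. Define
$$
M_n=\max r_n,\qquad u_n=M_n-r_n .
$$
Then $u_n\ge0$, $u_n(x_{n+1})=0$ and $Pu_n=G_n$. Since $\int r_n\,dx=\sigma_0(\mathcal X)$, we have $M_n=\|u_n\|_1+\sigma_0(\mathcal X)\ge0$. Therefore
$$
M_n+\|u_n\|_1+\|r_n\|_1\le C(1+G_n).\tag{2.5}
$$

**Lemma 2.4.** *Every $h\in\mathcal H$ satisfies $[h]_\gamma\le C\|h\|$.*

*Proof.* Let $\delta$ be the distance between $x$ and $y$. Group the eigenvalues dyadically and apply Proposition 1.2. This gives
$$
\|k(\cdot,x)-k(\cdot,y)\|^2=\sum_i\omega_i(e_i(x)-e_i(y))^2\le C\sum_{l\ge0}2^{-l\nu}\min(1,2^l\delta^2)\le C\delta^{2\gamma}.
$$
The claim follows from the reproducing property. ∎

**Lemma 2.5.** *Let $T=\mathbb E\,e^{-\theta L}$ for a random variable $\theta\ge0$, and let $Q(h)=\frac12\langle h,(I-T)h\rangle\ge0$. Then*
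$$
Q(r_n)-Q(r_{n+1})=Tu_n(x_{n+1})-\int p\,(I-T)r_n\,dx-Q(g_n).\tag{2.6}
$$
*Moreover, $Tu_n\ge0$ and $Q(g_n)+Q(r_0)\le C\,\mathbb E\theta^\gamma$.*

*Proof.* The operator $T$ is diagonal in the basis $(e_i)$, with entries in $[0,1]$. It is therefore self-adjoint on $\mathcal H$, and the left side of (2.6) equals $\langle g_n,(I-T)r_n\rangle-Q(g_n)$. Since $T$ fixes constants, $(I-T)r_n=Tu_n-u_n$. With $u_n(x_{n+1})=0$, this proves (2.6).

Proposition 1.1 gives $Tu_n\geq0$. By Proposition 1.2,
$$
Q(k(\cdot,x))=\tfrac12\mathbb E\sum_i\omega_i(1-e^{-\theta\lambda_i})e_i(x)^2\le C\,\mathbb E\sum_{l\ge0}2^{-l\nu}\min(1,2^l\theta)\le C\,\mathbb E\theta^\gamma .
$$
The last claim follows because $\sqrt Q$ is a seminorm. ∎

## 3 General kernels

This section assumes only that the kernel is bounded. The resulting estimate involves neither the dimension nor the regularity of the target.

**Theorem 3.1** (General kernels).

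1. *If $f$ satisfies the source condition through $\phi$, then for all $n\ge1$,*
$$
|Pf-P_nf|\le\kappa^2\|\phi\|_{L^\infty(P)}\frac{11+4\log n}{n}.
$$
*With random search, the same bound holds in expectation.*

2. *For every $n$, there is a run of (1.1) with $\kappa^2=2$ and an $f$ as in part 1 with $\|\phi\|_{L^\infty(P)}=1$, such that $|Pf-P_nf|\ge(\log n)/(4n)$.*

3. *If $k$ is continuous on a separable metric space and $P$ has full support, then (1.1) satisfies $|Pf-P_nf|=o(n^{-1/2})$ for each fixed $f\in\mathcal H$.*

*Proof of part 1.* Lemma 2.2 with $m=n+1$, combined with (2.4), gives $G_n\le\kappa^2(5+2\log n)$. Now apply Proposition 2.3.

For random search, replace $G(h)$ by $\mathbb E\max_{j\le J}h(\xi_j)-Ph$, where the $\xi_j$ are independent with law $P$. Then (2.1) holds in conditional expectation given the past, for every $z$ determined by the past. Hence Lemmas 2.1 and 2.2 hold in expectation, and so does the bound on $G_n$. Finally,
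$$
2G(h)\ge\mathbb E|h(\xi_1)-h(\xi_2)|\ge\|h-Ph\|_{L^1(P)},
$$
so Proposition 2.3 still applies. ∎

*Proof of part 2.* We adapt the construction of [14]. Let $v_1,\dots,v_{n+1}$ be orthonormal, and let $a_j=1/(2(n+1-j))$ for $j\le n$. On $\mathcal X=\{1,\dots,n+2\}$, let $k$ be the Gram kernel of
$$
\Phi_i=-v_i+\sum_{j<i}a_jv_j\quad(i\le n+1),\qquad \Phi_{n+2}=-\Phi_{n+1}.
$$
These vectors have squared norm at most $1+\pi^2/24<2$. Let $P$ be uniform on $\{n+1,n+2\}$, so that $KP=0$.

Suppose that the first $t\le n$ selected points are $1,\dots,t$. Then $r_t$ is represented by the vector $-\sum_{i\le t}\Phi_i$. Its $j$th coordinate is $1-a_j(t-j)\ge1/2$ for $j\le t$, and zero otherwise.

Hence $r_t$ takes the value $\sum_{j\le t}a_j(1-a_j(t-j))$ at each of the points $t+1,\dots,n+1$, and no larger value elsewhere. So $x_{t+1}=t+1$ is an admissible choice.

Take $\phi(n+1)=1$ and $\phi(n+2)=-1$. Then
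$$
n(Pf-P_nf)=r_n(n+1)\ge\tfrac12\sum_{j\le n}a_j\ge\tfrac14\log n.\qquad∎
$$

*Proof of part 3.* By (2.2), the sequence $w_n=(r_n-r_0)/\sqrt n$ is bounded in $\mathcal H$. Let $w$ be a weak limit point. Part 1 gives $\int\phi w\,dP=0$ for every bounded $\phi$ with $P\phi=0$. By continuity and full support, $w$ is constant.

It follows that $\langle w,w_n\rangle=\sqrt n(Pw-P_nw)=0$ for all $n$, so $w=0$. Thus $\sqrt n(Pf-P_nf)=\langle f,w_n\rangle\to0$. ∎

**Remark.** Suppose that herding is run on a manifold with the heat kernel $\sum_ie^{-\tau\lambda_i}e_i(x)e_i(y)$, which on the torus is the periodised Gaussian. Assume that $P$ has a density $p$ bounded away from zero. Then the MMD for any heat kernel with $\tau'>2\tau$ is $O(\log n/n)$.

Indeed, let $f=\sum_i\hat f_ie_i$ lie in the unit ball of the latter kernel. By Cauchy–Schwarz and Proposition 1.2, $\psi=\sum_{i\ge1}e^{\tau\lambda_i}\hat f_ie_i$ is bounded uniformly in $f$. The source condition holds through $\psi/p$.

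## 4 Sobolev kernels

In this section we remove the logarithm. We show that $G_n$ stays bounded, which is an infinite-dimensional counterpart of Welling's boundedness theorem.

**Theorem 4.1** (Sobolev kernels). *Let $k$ be a Sobolev kernel of order $s>d/2$, and let $P$ have a positive Hölder continuous density. Then*
$$
\sup_nG_n\le C.
$$
*Consequently, the following bounds hold for all $n\ge1$.*

1. *Under the source condition, $|Pf-P_nf|\le C\|\phi\|_\infty/n$.*
2. *If $\alpha>2s+d/2$, then $\mathcal E_\alpha(P_n)\le C/n$.*
3. *If $k$ is a Matérn kernel, then $\mathcal E_\alpha(P_n)\le Cn^{-\min(\alpha/(2s),1)}$ for every positive $\alpha\ne2s$.*

The Hilbert space of a smooth kernel embeds continuously in every $C^\alpha$. Part 2 therefore gives an $O(1/n)$ bound on the MMD for every smooth kernel, including Gaussian kernels restricted to an embedded $\mathcal X$.

The logarithm in Lemma 2.2 arises because every comparison pays the full cost $\frac12\|g_i\|^2$ per step. We construct a comparison function for which this cost almost cancels.

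Fix $N\geq 1$ and put $\Gamma=1+\max_{n\le N}G_n$. For a block $\mathcal I=\{j,\dots,j+m-1\}$ with $j+m\le N$, define
$$
w=\min_{i\in\mathcal I}u_i .
$$
Then $w\ge0$, $\min w=0$, and $\|w\|_1\le C\Gamma$ by (2.5). We first bound $Pw$ by the dissipation in the block.

**Lemma 4.2.** *There is $c\in(0,1)$, depending only on $k$ and $P$, such that*
$$
Pw\le\frac1m\sum_{i\in\mathcal I}D_i+C\Gamma^2m^{-c}.
$$

*Proof.* Let $T=e^{-tL}$ with $0<t\le1$. By Proposition 1.1, there is $b\in(0,\gamma]$ with $\|Tp-p\|_\infty\le Ct^b$.

By Proposition 1.2 and Cauchy–Schwarz, the kernel $\sum_i\omega_i^{-1}e^{-t\lambda_i}e_i(x)e_i(y)$ is bounded by $Ct^{-s-d/2}\le Ct^{-2s}$. Hence, for $h\in\mathcal H$ and $h'\in L^1$,
$$
|\langle h,Th'\rangle|\le Ct^{-2s}\|h\|_1\|h'\|_1.\tag{4.1}
$$

Write $\frac12\|r\|^2=Q(r)+\frac12\langle r,Tr\rangle$. Using (2.2), (2.5) and (4.1), and then Lemma 2.5, we obtain
$$
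\begin{aligned}
\sum_{i\in\mathcal I}D_i&\ge Q(r_j)-Q(r_{j+m})-Ct^{-2s}\Gamma^2\\
&\ge\sum_{i\in\mathcal I}Tu_i(x_{i+1})-Cmt^b\Gamma-Ct^{-2s}\Gamma^2 .
\end{aligned}
$$
In the second line we moved $I-T$ from $r_i$ to $p$ in (2.6).

Since $u_i\ge w$ and $T$ preserves positivity,
$$
\begin{aligned}
\sum_{i\in\mathcal I}Tu_i(x_{i+1})&\ge\sum_{i\in\mathcal I}Tw(x_{i+1})\\
&=m\,P(Tw)+\langle r_j-r_{j+m},Tw\rangle\\
&\ge m\,Pw-Cmt^b\Gamma-Ct^{-2s}\Gamma^2 .
\end{aligned}
$$
Combine the two estimates and choose $t=m^{-1/(2s+b)}$. This proves the claim with $c=b/(2s+b)$. ∎

Next, we turn $w$ into a comparison function in $\mathcal H$.

**Lemma 4.3.** *Let $q=3+4s/\gamma$. There is $z\in\mathcal H$ with*
$$
G(z)\le Pw+C/m,\qquad \|r_j-z\|^2\le Cm^{q-1}.
$$

*Proof.* Put
$$
v=w-u_j=\min_{i\in\mathcal I}\big[(M_i-M_j)-(r_i-r_j)\big].
$$
For $i\in\mathcal I$, we have $\|r_i-r_j\|\le2\kappa m$ and $|M_i-M_j|\le\|r_i-r_j\|_\infty\le2\kappa^2m$. Taking a minimum preserves a common Hölder constant. Lemma 2.4 therefore gives $\|v\|_\infty+[v]_\gamma\le Cm$.

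Let $\theta=m^{-4/\gamma}$ and $z=r_j-e^{-\theta L}v$. Then
$$
\|r_j-z\|^2\le\sup_i\big(\omega_i^{-1}e^{-2\theta\lambda_i}\big)\|v\|_2^2\le C\theta^{-s}m^2=Cm^{q-1}.
$$
Since $r_j-v=M_j-w$ and $\min w=0$, we have $G(r_j-v)=Pw$. By Proposition 1.1,
$$
G(z)\le Pw+2\|e^{-\theta L}v-v\|_\infty\le Pw+Cm\theta^{\gamma/2}=Pw+C/m.\qquad∎
$$

Together, these lemmas show that the average dissipation is almost non-increasing in time.

**Proposition 4.4.** *If $j+m^q\le n\le N$, then*
$$
\frac1{n-j}\sum_{i=j}^{n-1}D_i\le\frac1m\sum_{i=j}^{j+m-1}D_i+C\Gamma^2m^{-c}.
$$

*Proof.* Insert the function $z$ of Lemma 4.3 into (2.3), and bound $Pw$ by Lemma 4.2. ∎

*Proof of Theorem 4.1.* Fix $1\le n\le N$. For a window length $W\le n$, let
$$
\bar D(W)=\frac1W\sum_{i=n-W}^{n-1}D_i .
$$
By (2.2), $\bar D(n)\le\kappa^2/2$.

We shrink the window one block at a time. Set $W_0=n$ and $W_*=4\Gamma^{2q/c}$. As long as $W_l>W_*$, define
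$$
m_l=\lfloor W_l^{1/q}\rfloor,\qquad W_{l+1}=W_l-m_l .
$$
Then $m_l\ge\frac12W_l^{1/q}$ and $W_{l+1}\ge W_l/2$.

By Proposition 4.4, the $m_l$ removed terms sum to at least $m_l\bar D(W_l)-C\Gamma^2m_l^{1-c}$. Hence
$$
\bar D(W_{l+1})-\bar D(W_l)\le C\Gamma^2\frac{m_l^{1-c}}{W_{l+1}}\le C\Gamma^2\int_{W_{l+1}}^{W_l}y^{-1-c/q}\,dy .
$$

Let $W\le W_*$ be the final window length. Either $W=n$ or $W\ge W_*/2$. In both cases,
$$
\bar D(W)\le\kappa^2/2+C\Gamma^2W_*^{-c/q}\le C.
$$
By (2.2), the average of $G_i$ over this window is also at most $C$. Lemma 2.2 now gives
$$
G_{n-1}\le C(1+\log W_*)\le C(1+\log\Gamma).
$$

This holds for every $n\le N$, and $G_N\le G_{N-1}+4\kappa^2$. Thus $\Gamma\le C(1+\log\Gamma)$, so $\Gamma$ is bounded independently of $N$.

Part 1 now follows from Proposition 2.3.

For part 2, choose $\alpha'$ with $2s+d/2<\alpha'<\alpha$, so that $C^\alpha\subset H^{\alpha'}$. For $f=\sum_i\hat f_ie_i\in C^\alpha$, the function $\psi=\sum_{i\ge1}\omega_i^{-1}\hat f_ie_i$ lies in $H^{\alpha'-2s}\subset L^\infty$, with $\|\psi\|_\infty\le C\|f\|_{C^\alpha}$. The source condition holds through $\psi/p$, so part 1 applies.

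Part 3 is proved at the end of Section 5.1. ∎

## 5 Rough integrands

In this section we lower the required smoothness to $\alpha>d$ and obtain the optimal rate below that threshold. The error is now averaged over the length of the sequence.

**Theorem 5.1** (Hölder classes). *Let $k$ be a Matérn kernel with $0<\nu<1$, and let $P$ have a positive continuous density. Then, for all $\alpha>0$ and $N\ge2$,*
$$
\frac1{N^2}\sum_{n=1}^Nn\,\mathcal E_\alpha(P_n)\le C\begin{cases}N^{-\alpha/d},&\alpha<d,\\ N^{-1}\log N,&\alpha=d,\\ N^{-1},&\alpha>d.\end{cases}\tag{5.1}
$$
*For every sequence of points in $\mathcal X$, the left side is at least $C^{-1}N^{-\min(\alpha/d,1)}$.*

**Remark.** By Markov's inequality, the rates in (5.1) bound $\mathcal E_\alpha(P_n)$ for all but an arbitrarily small fixed fraction of the $n\in[N,2N]$. By convexity, they also hold for every $N$ for the weighted measure
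$$
\frac2{N(N+1)}\sum_{j\le N}(N+1-j)\,\delta_{x_j}.
$$

### 5.1 Reduction to smoothed errors

In this subsection, $k$ is any Matérn kernel. For $0<t\le1$, define
$$
R_t=(I+tL)^{-1},\qquad S_t=R_t^s,\qquad Z_t=t(I+L)R_t=I-(1-t)R_t .
$$
For $a>0$, we have $R_t^a=\mathbb E\,e^{-t\tau L}$, where $\tau$ is Gamma distributed with shape and mean $a$. Hence $R_t^a$ is symmetric, preserves positivity, fixes constants and contracts every $L^q$.

The coefficients $c_j=\binom sj$ are $O(j^{-s-1})$, so $B=\sum_j|c_j|$ is finite. Comparing spectral multipliers gives
$$
t^sS_t\sigma_n=Z_t^sr_n,\qquad Z_t^s=\sum_{j\ge0}c_j(t-1)^jR_t^j .\tag{5.2}
$$
Put $t_i=4^{-i}$.

**Lemma 5.2.** *For every $\alpha>0$,*
$$
n\,\mathcal E_\alpha(P_n)\le C\sum_{i\ge0}2^{-i\alpha}\min\big(n,\,1+\|S_{t_i}\sigma_n\|_1\big).
$$

*Proof.* Let $\|f\|_{C^\alpha}\le1$, and decompose $f$ as in Proposition 1.3. With $m=\lceil s\rceil$, put $\phi_i=R_{t_i}^{m-s}(I+t_iL)^mf_i$. Then $f_i=S_{t_i}\phi_i$ and $\|\phi_i\|_\infty\le C2^{-i\alpha}$. Hence
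$$
n|Pf-P_nf|\le C\sum_i2^{-i\alpha}\|S_{t_i}(\sigma_n-\sigma_0)\|_1 .
$$
The last norm is at most $2n$, and also at most $1+\|S_{t_i}\sigma_n\|_1$. ∎

*Proof of Theorem 4.1, part 3.* By (2.5), (5.2) and the bound on $G_n$,
$$
\|S_{t_i}\sigma_n\|_1\le B\,2^{2si}\|r_n\|_1\le C\,2^{2si}.
$$
Insert this in Lemma 5.2 and split the sum where $2^{2si}=n$. ∎

### 5.2 The error at each scale

We now work under the assumptions of Theorem 5.1, so that $\gamma=\nu$. Fix $N$ and define
$$
a(t)=\frac1N\sum_{n<N}t^s\|S_t\sigma_n\|_1,\qquad A=\sup_{i\ge0}t_i^{-\nu}a(t_i).
$$
The number $A$ is finite, because $\|S_t\sigma_n\|_1\le2n+1$ and $s>\nu$. Our aim is to bound it independently of $N$.

We apply Lemma 2.5 with the averaging operator
$$
T_t=\frac1B\sum_{j\ge0}|c_j|R_t^{j+s}.
$$
It has the form $\mathbb E\,e^{-t\tau L}$, where $\tau$ is a mixture of Gamma variables. By Jensen's inequality and $s>\nu$,
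$$
\mathbb E\tau^\nu\le\frac1B\sum_j|c_j|(j+s)^\nu<\infty.\tag{5.3}
$$
Let $Q_t$ be the associated quadratic form. Then $Q_t(g_n)+Q_t(r_0)\le Ct^\nu$.

The choice of $T_t$ gives the following two estimates.

**Lemma 5.3.** *The function $Y_n=S_t\sigma_n$ satisfies*
$$
t^sS_t|Y_n|\le B\,T_tu_n+t^sM_n,\qquad t^s\|Y_n\|_2^2\le C\,Q_t(r_n)+t^s.
$$

*Proof.* Since $Z_t^s1=t^s$, equation (5.2) gives $t^sY_n=t^sM_n-Z_t^su_n$. As $u_n\ge0$, this implies
$$
t^s|Y_n|\le t^sM_n+\sum_j|c_j|R_t^ju_n .
$$
Applying $S_t$ proves the first estimate.

For the second, we compare the two sides mode by mode. The constant mode contributes at most $t^s$ to the left side. For $\lambda\ge\lambda_1$, put $\rho=(1+t\lambda)^{-1}$. Since $\sum_j(-1)^jc_j=0$,
$$
t^s(1+\lambda)^s\rho^{2s}\le C(1-\rho)^s=C\sum_j(-1)^jc_j(\rho^j-1)\le C\sum_j|c_j|(1-\rho^{j+s}).
$$
The last sum is $B$ times the multiplier of $I-T_t$. Take $\lambda=\lambda_i$, multiply by $(1+\lambda_i)^{-s}(\sigma_ne_i)^2$, and sum over $i\geq1$. ∎

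Identity (2.6) only sees $T_tu_n$ at the selected point. We pass to an average over $\mathcal X$ by using a signed energy.

**Proposition 5.4.** *For $0<t\le1$,*
$$
a(t)\le Ct^\nu+\frac CN\sum_{n<N}\Big|\int p\,(I-T_t)r_n\,dx\Big| .
$$

*Proof.* Let $V_n=\frac12\int Y_n|Y_n|\,dx$. The derivative of $y|y|/2$ is $|y|$, which is 1-Lipschitz. Moreover, $Y_{n+1}-Y_n=S_tp-S_t\delta_{x_{n+1}}$. This increment has squared $L^2$ norm at most $Ct^{-d/2}$ by Proposition 1.2. Since $S_tp\ge p_{\min}$,
$$
V_{n+1}-V_n\ge p_{\min}\|Y_n\|_1-S_t|Y_n|(x_{n+1})-Ct^{-d/2}.
$$

Multiply by $t^s$, sum over $n<N$, and apply both parts of Lemma 5.3. By (2.4) and (2.5), $\sum_{n<N}M_n\le CN$. We obtain
$$
p_{\min}N\,a(t)\le C\Big[Q_t(r_N)+\sum_{n<N}T_tu_n(x_{n+1})\Big]+CNt^\nu .
$$
Here we used that both terms in the bracket are non-negative. By (2.6), the bracket equals
$$
Q_t(r_0)+\sum_{n<N}Q_t(g_n)+\sum_{n<N}\int p\,(I-T_t)r_n\,dx .
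$$
The first two terms are at most $CNt^\nu$. ∎

The remaining term vanishes for the uniform target. For other targets we control it with an inequality of Marchaud type.

**Lemma 5.5.** *For $0<t\le1$,*
$$
\frac1N\sum_{n<N}\|(I-T_t)r_n\|_1\le CAt^\nu .
$$

*Proof.* We have $Z_1=I$, and (5.2) shows that $Z_{t_i}^sr_n\to0$ in $L^1$. Moreover, $Z_{t_{i+1}}=(I-\frac34R_{t_{i+1}})Z_{t_i}$. Hence $r_n=\sum_{i\ge0}h_{n,i}$, where
$$
h_{n,i}=\Big[I-\big(I-\tfrac34R_{t_{i+1}}\big)^s\Big]Z_{t_i}^sr_n .
$$

The bracket is a power series in $R_{t_{i+1}}$ with absolutely summable coefficients and no constant term. Since $tLR_t=I-R_t$, it follows that
$$
\|h_{n,i}\|_1+t_i\|Lh_{n,i}\|_1\le C\|Z_{t_i}^sr_n\|_1=Ct_i^s\|S_{t_i}\sigma_n\|_1 .
$$

Now use $\|(I-e^{-\theta L})h\|_1\le\min(2\|h\|_1,\theta\|Lh\|_1)$. Because $0<\nu<1$, this gives, for every $\theta>0$,
$$
\frac1N\sum_{n<N}\|(I-e^{-\theta L})r_n\|_1\le CA\sum_{i\ge0}\min(1,\theta/t_i)\,t_i^\nu\le CA\theta^\nu .
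$$
Put $\theta=t\tau$, take expectations and apply (5.3). ∎

**Proposition 5.6.** *We have $A\le C$. Equivalently, for all $N$ and $i$,*
$$
\frac1N\sum_{n<N}\|S_{t_i}\sigma_n\|_1\le C\,2^{id}.
$$

*Proof.* Given $\varepsilon>0$, write $p=p_1+p_2$ with $p_1$ smooth and $\|p_2\|_\infty\le\varepsilon$. Then $\|(I-e^{-\theta L})p_1\|_\infty\le C_\varepsilon\min(1,\theta)$. By (5.3), this gives $\|(I-T_t)p_1\|_\infty\le C_\varepsilon t^\nu$. Hence
$$
\Big|\int p\,(I-T_t)r_n\,dx\Big|\le C_\varepsilon t^\nu\|r_n\|_1+\varepsilon\|(I-T_t)r_n\|_1 .
$$

Average over $n<N$, and use (2.4), (2.5) and Lemma 5.5. Proposition 5.4 then yields
$$
A\le C_\varepsilon+C\varepsilon A,
$$
with $C$ independent of $\varepsilon$. Since $A$ is finite, choosing $C\varepsilon\le1/2$ proves the claim. ∎

*Proof of Theorem 5.1.* Apply Lemma 5.2 and Proposition 5.6, the latter with $N+1$ in place of $N$. This gives
$$
\frac1N\sum_{n=1}^Nn\,\mathcal E_\alpha(P_n)\le C\sum_{i\ge0}2^{-i\alpha}\min(N,2^{id}).
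$$
Splitting the sum where $2^{id}=N$ proves (5.1).

The lower bounds use standard arguments. Choose $2n$ disjoint balls of radius comparable to $n^{-1/d}$. At least $n$ of them contain none of $x_1,\dots,x_n$. Place a non-negative bump of height comparable to $n^{-\alpha/d}$ in each of these. Their sum $f$ satisfies $\|f\|_{C^\alpha}\le1$, $P_nf=0$ and $Pf\ge C^{-1}n^{-\alpha/d}$. Thus $\mathcal E_\alpha(P_n)\ge C^{-1}n^{-\alpha/d}$.

Moreover, $(n+1)(P-P_{n+1})-n(P-P_n)=P-\delta_{x_{n+1}}$. The previous bound for a single point gives
$$
n\,\mathcal E_\alpha(P_n)+(n+1)\,\mathcal E_\alpha(P_{n+1})\ge\mathcal E_\alpha(\delta_{x_{n+1}})\ge C^{-1}.
$$
Summing these two inequalities over $n$ gives the lower bounds $C^{-1}N^{-\alpha/d}$ and $C^{-1}N^{-1}$. ∎

## 6 Discussion

We have shown that the $1/n$ integration rate of herding survives in infinite-dimensional feature spaces. It holds up to a logarithm for every bounded kernel under a source condition. It holds without a logarithm for Sobolev kernels and smooth integrands. For Matérn kernels with $\nu<1$, herding also adapts to the unknown smoothness of the integrand. In particular, for $d\ge2$ it attains the optimal Wasserstein-1 rate $n^{-1/d}$ on average.

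The $1/n$ bounds concern integrands that are smoother than a typical element of $\mathcal H$. They do not give this rate in the MMD of the kernel that drives the algorithm, which is impossible when $s<d$. They do show that a fast rate in a smooth MMD is obtained by herding with a rougher kernel.

Three limitations remain. First, Theorem 5.1 is an average over $n$. For every individual $n$, we prove the exponent $\min(\alpha/(d+2\nu),1)$ instead of $\min(\alpha/d,1)$. Second, we do not determine the correct logarithmic factor at $\alpha=d$. Third, Theorems 4.1 and 5.1 require a compact manifold, a positive density and exact maximisation. Among our positive results, only part 1 of Theorem 3.1 covers arbitrary targets and random search.
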